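# Sharp speeds of epiconvergence for relaxed stochastic optimization problems in $L^2$

Claude

*Autonomous unpublished manuscript*

## Abstract

An almost sure constraint can be relaxed by imposing it only on a conditional expectation. Leclère proved that, for continuous data, these relaxations epiconverge when the σ-algebras Kudo-converge. We study the speed of this convergence in $L^2$, for Lipschitz constraint operators. For convex problems with affine constraints, with no qualification condition, the error on each Moreau envelope is comparable to the squared distance between a multiplier and its conditional expectation.

We then consider multistage problems, convex or not, with $m$ equality constraints per stage. We assume quadratic growth, recourse, second-order regularity, and a moment and conditional density condition on the multiplier. The best relaxation with $n$ atoms per stage then has gap $(c+o(1))\,n^{-2/m}$, whatever the dimension of the noise. We compute $c$ from a Riccati recursion.

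## 1 Introduction

Many stochastic optimization problems take the form

$$\min_U\ J(U)\qquad\text{s.t.}\qquad \Theta(U)=0\quad\text{a.s.},$$

with one constraint for each scenario. A tractable lower bound is obtained by asking only that $\mathbb E(\Theta(U)\mid\mathcal I)=0$ for a small σ-algebra $\mathcal I$. This relaxation underlies Dual Approximate Dynamic Programming (DADP) [3] and is a decision rule for the dual [7]. Leclère [11] showed that the relaxed problems epiconverge when $J$ and $\Theta$ are continuous and the σ-algebras Kudo-converge. His theorem gives no speed, and so cannot compare two choices of σ-algebras.

Quantitative results exist in neighbouring settings. Aggregation bounds for linear and convex programs are given in [4, 10]. For two-stage linear programs, partitions adapted to the dual solutions can be exact [15, 18]. Quantizing the noise gives rates that depend on its dimension [13]. For static decision problems, the loss due to quantization is analysed through a Hessian in [19], and a Zador theorem for Bregman divergences is proved in [5]. We know of no earlier exact asymptotics for multistage relaxations.

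We prove three results. In contrast with [11], which allows any $L^p$ with $p<\infty$ and any topology on the controls, we take $p=2$ and $\Theta$ Lipschitz.

1. **The order, for all σ-algebras** (Theorem 2, Corollary 3). Under growth and recourse conditions, the gap is comparable to $\|\lambda-\mathbb E(\lambda\mid\mathcal I)\|^2$, where $\lambda$ is the multiplier. These conditions are automatic for the Moreau envelopes of convex problems with affine constraints.
2. **An equivalent along a given sequence** (Theorem 6(a)). This requires in addition second-order regularity and uniform integrability of the normalized squared errors.
3. **The optimal speed and its constant** (Theorem 6(b)). This is the main result. Let $v$ be the optimal value and $v_n$ the best bound obtainable with $n$ atoms per stage. Under the assumptions listed in the abstract, made precise in (A1)–(A5),
$$\lim_{n\to\infty} n^{2/m}(v-v_n)=\frac12\sum_{t=1}^T\kappa(\lambda_t,G_t).$$
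Here $\kappa$ is a quantization coefficient and the random matrices $G_t$ come from a Riccati recursion.

The stages cannot be treated separately. Partitioning according to the value of each $\lambda_t$ can lose an arbitrarily large factor (Section 4.2). Our asymptotically optimal σ-algebras quantize $\lambda_t$ after correcting it for the earlier errors.

Several ideas are borrowed. Theorem 2 is an elementary analogue of Céa's lemma. The correction is a form of error feedback, classical in signal quantization [9]. Metrics known only to the encoder appear in [12]. The decomposition into cubes in Lemma 1 follows the proof of Zador's theorem in [8].

Section 2 states the problem and Section 3 proves the three results. Section 4 gives classes of problems satisfying the assumptions. Section 5 draws consequences for DADP.

## 2 Problem statement

Let $\mathcal F_0\subset\dots\subset\mathcal F_T$ be a filtration on $(\Omega,\mathcal F,\mathbb P)$ and write $\mathbb E_t=\mathbb E(\cdot\mid\mathcal F_t)$. The static case is $T=1$. Let $\mathcal U$ be a Hilbert space and $\mathcal V=\prod_{t=1}^TL^2(\mathcal F_t;\mathbb R^m)$. We are given a proper function $J:\mathcal U\to\mathbb R\cup\{+\infty\}$ and an $L$-Lipschitz operator $\Theta:\mathcal U\to\mathcal V$.

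An *information structure* is a family $\mathcal I=(\mathcal I_1,\dots,\mathcal I_T)$ of σ-algebras $\mathcal I_t\subset\mathcal F_t$. It defines an orthogonal projection $E_{\mathcal I}b=(\mathbb E(b_t\mid\mathcal I_t))_t$ of $\mathcal V$, whose range we denote by $\mathcal V_{\mathcal I}$. The original and relaxed values are

$$v=\inf\{J(U):\Theta(U)=0\},\qquad v(\mathcal I)=\inf\{J(U):E_{\mathcal I}\Theta(U)=0\}.$$

Let $v_n$ be the supremum of $v(\mathcal I)$ over structures in which each $\mathcal I_t$ is generated by a partition into at most $n$ atoms. Kudo convergence of every $\mathcal I^n_t$ to $\mathcal F_t$ is equivalent to $E_{\mathcal I^n}b\to b$ for all $b\in\mathcal V$ [14].

The conic constraints $\Theta(U)\in-C$ of [11], with $E_{\mathcal I}C\subset C$, fit this form. Add a slack $s\in C$ to the control and write $\Theta(U)+s=0$. Neither value changes.

To measure epiconvergence, let $\tilde J(U,b)$ equal $J(U)$ if $\Theta(U)=b$, and $+\infty$ otherwise. Define $\tilde J_{\mathcal I}$ in the same way from the constraint $E_{\mathcal I}(\Theta(U)-b)=0$. Their Moreau envelopes $e_r\tilde J$ and $e_r\tilde J_{\mathcal I}$ at a *centre* $(V,b)$ are the original and relaxed values of

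$$\min_{U,S}\ J(U)+\frac{\|U-V\|^2+\|S\|^2}{2r}\qquad\text{s.t.}\qquad\Theta(U)-b-S=0. \tag{1}$$

For closed proper convex functions, pointwise convergence of the envelopes is equivalent to epiconvergence in Mosco's sense [2, Thm 3.26]. An estimate of $v-v(\mathcal I)$, applied to (1), is thus a speed of epiconvergence.

From now on $C$ denotes a constant that may change from line to line.

## 3 Speed of epiconvergence

### 3.1 Preliminaries

Fix $0<c_0\le c_1$. Let $\mathbb S$ be the set of symmetric $m\times m$ matrices with spectrum in $[c_0,c_1]$. Write $|a|_G^2=a^\top Ga$, and $d_G$ for the associated distance. For a finite measure $\nu$ on $\mathbb S$ and a finite nonempty set $S\subset\mathbb R^m$, put

$$\mathcal Z(\nu,S)=|S|^{2/m}\int\!\!\int_{[0,1]^m}d_G(y,S)^2\,dy\,\nu(dG),\qquad \mathcal Z(\nu)=\inf_S\mathcal Z(\nu,S).$$

Let $\vartheta=m/(m+2)$ and $\|f\|_\vartheta=(\int f^\vartheta)^{1/\vartheta}$. The number $\mathcal Z_m=\mathcal Z(\delta_I)$ is positive, and $\mathcal Z_1=1/12$.

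We recall Zador's theorem [8, Thm 6.2]. If $X$ has a moment of order larger than 2, and $f$ is the density of the absolutely continuous part of its law, then

$$n^{2/m}\inf_{|S|\le n}\mathbb E\,d_I(X,S)^2\to\mathcal Z_m\|f\|_\vartheta .$$

Let $\lambda$ be such a random vector, with density part $f$, and let $G$ be a random element of $\mathbb S$. Define

$$\nu_x=f(x)\,\mathrm{Law}(G\mid\lambda=x),\qquad \kappa(\lambda,G)=\big\|x\mapsto\mathcal Z(\nu_x)\big\|_\vartheta. \tag{2}$$

This number is finite, and it is positive unless $f=0$. For $m=1$,

$$\kappa(\lambda,G)=\frac1{12}\Big(\int\big(f(x)\,\mathbb E(G\mid\lambda=x)\big)^{1/3}dx\Big)^3 .$$

For deterministic $G$, tiling and a linear change of variables give $\kappa=\mathcal Z_m(\det G)^{1/m}\|f\|_\vartheta$.

We need Zador's theorem with a random metric and a perturbation of the size of one cell.

**Lemma 1.** *Let $\lambda$ and $G$ be as above. Assume that the conditional law of $\lambda$ given a σ-algebra $\mathcal G$ is a.s. absolutely continuous outside a fixed Lebesgue-null set $\mathcal N$. Let $K$ be a bounded random matrix, and let $\zeta_n$ be uniformly bounded $\mathcal G$-measurable vectors. Put $h=n^{-1/m}$ and $Y_n=\lambda+hK\zeta_n$.*

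*(a) There are numbers $\kappa_\rho$, independent of $K$ and $(\zeta_n)$, with $\liminf_{\rho\to\infty}\kappa_\rho\ge\kappa(\lambda,G)$, such that for all sets $S_n$ of at most $n$ points*
$$\liminf_n\ \mathbb E\min\big(d_G(Y_n,S_n)/h,\ \rho\big)^2\ge\kappa_\rho .$$

*(b) Let $\eta>0$. There are Borel functions $\mu_n,\varepsilon_n$ of $(\lambda,G,K,\zeta_n)$, with $(\varepsilon_n)$ uniformly bounded, such that for large $n$ the variable $\mu_n$ takes at most $n$ values and*
$$\|(\mu_n-Y_n)/h-\varepsilon_n\|_{L^2}\le\eta,\qquad \mathbb E|\varepsilon_n|_G^2\le\kappa(\lambda,G)+\eta .$$
*Moreover $\mathbb E(\Xi\varepsilon_n\mid\mathcal G)\to0$ in $L^2$ for every bounded random matrix $\Xi$.*

*Proof.* We can approximate $G$ by a finitely valued function of $G$, within a factor arbitrarily close to 1 in the order of quadratic forms. Squared distances and $\kappa$ change by at most that factor. So we assume that $G$ is finitely valued.

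In the definition of $\mathcal Z(\nu)$, only the sets with $\mathcal Z(\delta_I,S)\le2c_1\mathcal Z_m/c_0$ matter. Hence $\mathcal Z$ is Lipschitz. It follows that $\int_D\mathcal Z(\nu_x)^\vartheta dx$ depends continuously on $(\nu_x)\in L^1(D)$, for every cube $D$.

(a) Put $F_n(x,G)=\min(d_G(x,S_n)/h,\rho)^2$. Let $\kappa_\rho$ be the infimum, over all sequences $(S_n)$, of $\liminf_n\mathbb E[1_{\lambda\notin\mathcal N}F_n(\lambda,G)]$.

We first show that
$$\mathbb E\big[1_{\lambda\notin\mathcal N}\big(F_n(Y_n,G)-F_n(\lambda,G)\big)\big]\to0 .$$
Since $F_n$ is $C/h$-Lipschitz in $x$, uniform approximation reduces this to a finitely valued $K$. For each value $(K_i,G_i)$, the measure $\mathbb P((K,G)=(K_i,G_i),\ \lambda\in\cdot\setminus\mathcal N\mid\mathcal G)$ has a density $f_i$. Its contribution to the conditional expectation is at most $\rho^2\|f_i(\cdot-hK_i\zeta_n)-f_i\|_{L^1}$ in absolute value. This tends to 0 a.s. by continuity of translations, and bounded convergence applies.

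It remains to bound $\kappa_\rho$ from below. Fix a cube $D$ and a step function $\nu'=\sum_j\nu^j1_{\Delta_j}$, where the $\Delta_j\subset D$ are finitely many disjoint closed cubes.

Take the points of $S_n$ within distance $\rho h/\sqrt{c_0}$ of $\Delta_j$. For large $n$, no point is taken for two values of $j$. Add a grid of at most $C|\Delta_j|(\rho h)^{-m}$ points, with $C=C(m,c_1)$, so that every point of $\Delta_j$ is within $d_G$-distance $\rho h$ of the grid for all $G\in\mathbb S$. Call the resulting set $S_n^j$ and its cardinality $n_j$. Then
$$F_n\ge h^{-2}d_G(\cdot,S_n^j)^2\ \text{ on }\Delta_j,\qquad \sum_jn_j\le n(1+C|D|\rho^{-m}).$$
By scaling and Hölder's inequality,
$$\iint F_n\,d\nu'_x\,dx\ \ge\ \sum_j\Big(\frac n{n_j}\Big)^{2/m}|\Delta_j|^{1/\vartheta}\mathcal Z(\nu^j)\ \ge\ (1+C|D|\rho^{-m})^{-2/m}\|\mathcal Z(\nu')\|_\vartheta .$$
Replacing $\nu'$ by $\nu1_D$ changes the left side by at most $\rho^2\|\nu'-\nu1_D\|_{L^1}$. Letting $\nu'\to\nu1_D$ gives
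$$\kappa_\rho\ge(1+C|D|\rho^{-m})^{-2/m}\|\mathcal Z(\nu)1_D\|_\vartheta .$$
Now let $\rho\to\infty$, and then $D\uparrow\mathbb R^m$.

(b) Choose $\tau\in(0,1)$ with $(1-\tau)^{-2/m}\kappa<\kappa+\eta$. Choose a finite set $\Sigma$ such that every value of every $K\zeta_n$ lies within $\eta/2$ of $\Sigma$.

For a cube $D$, let $\Omega_0=\{\lambda\in\mathcal N\cup D^c\}$. If $D$ is large, $\|f1_{D^c}\|_\vartheta$ is small. Zador's theorem then gives, for large $n$, an approximation of $\lambda1_{\Omega_0}$ with at most $\tau n/(2|\Sigma|)$ values and $L^2$ error at most $\eta h/2$. On $\Omega_0$, let $\mu_n$ be this approximation plus $h$ times the point of $\Sigma$ nearest to $K\zeta_n$, and let $\varepsilon_n=0$. This uses at most $\tau n/2$ values.

Partition $D$ into equal cubes $\Delta_j$. Let $\nu^j$ be the average of $\nu_x$ on $\Delta_j$, and discard the cubes where it is zero. Choose sets $S_j$ nearly optimal for $\mathcal Z(\nu^j)$. Take $\pi_j$ proportional to $\mathcal Z(\nu^j,S_j)^\vartheta$, with $\sum_j\pi_j|\Delta_j|=1-\tau$. For a fine enough partition and good enough $S_j$,

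$$\sum_j|\Delta_j|\pi_j^{-2/m}\mathcal Z(\nu^j,S_j)=(1-\tau)^{-2/m}\Big(\sum_j|\Delta_j|\mathcal Z(\nu^j,S_j)^\vartheta\Big)^{1/\vartheta}<\kappa+\eta. \tag{3}$$

Put $a_j=(|S_j|/\pi_j)^{1/m}$. On $\{\lambda\in\Delta_j\setminus\mathcal N\}$, let $\mu_n$ be the point of $a_jh(S_j+\mathbb Z^m)$ that is $d_G$-nearest to $Y_n$, with ties broken lexicographically. Let $\varepsilon_n=(\mu_n-Y_n)/h$ there. These events use at most $(1-\tau+o(1))n$ values in total.

On such an event, $\varepsilon_n=a_j\Psi_{j,G}(Y_n/(a_jh))$, where $\Psi_{j,G}$ is bounded, periodic and piecewise affine. Almost everywhere,
$$\Psi_{j,G}=-\tfrac12G^{-1}\nabla\, d_G(\cdot,S_j+\mathbb Z^m)^2 .$$
The gradient of a periodic Lipschitz function has mean zero, so $\Psi_{j,G}$ has mean zero.

Let $\Omega'=\{\lambda\in\Delta_j\setminus\mathcal N,\ G=G_i\}$, and let $\xi\ge0$ be a bounded random variable. We work under a regular conditional law of $(\lambda,G,K,\xi)$ given $\mathcal G$. For $k\in\mathbb Z^m\setminus\{0\}$ and fixed $\zeta$, the Riemann–Lebesgue lemma gives
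$$\mathbb E\big(1_{\Omega'}\,\xi\,e^{2\pi i\,k\cdot(\lambda/h+K\zeta)/a_j}\mid\mathcal G\big)\to0 .$$
By equicontinuity the convergence is uniform for bounded $\zeta$, so we may take $\zeta=\zeta_n$. Weyl's criterion then gives, for every periodic Riemann integrable $\Psi$,
$$\mathbb E\big(1_{\Omega'}\,\xi\,\Psi(Y_n/(a_jh))\mid\mathcal G\big)\to\mathbb E(1_{\Omega'}\xi\mid\mathcal G)\int_{[0,1]^m}\Psi\qquad\text{a.s.}$$
Taking $\Psi=\Psi_{j,G_i}$ proves the last assertion. Taking $\Psi=|\Psi_{j,G_i}|_{G_i}^2$ shows that $\lim_n\mathbb E|\varepsilon_n|_G^2$ is at most the left side of (3). ∎

### 3.2 Speed in the general case

Let $\bar U$ satisfy $\Theta(\bar U)=0$ and $J(\bar U)<\infty$, and let $\lambda\in\mathcal V$. Put

$$\mathcal E(z)=J(\bar U+z)+\langle\lambda,\Theta(\bar U+z)\rangle-J(\bar U),\qquad \delta(\mathcal I)=\|\lambda-E_{\mathcal I}\lambda\| .$$

We use a growth condition and a recourse condition, with constants $\alpha,\beta>0$.

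- **(G)** $\mathcal E(z)\ge\frac\alpha2\|z\|^2$ for all $z\in\mathcal U$.
- **(R)** For each $b\in\mathcal V$ there is $z$ with $\Theta(\bar U+z)=b$ and $\mathcal E(z)\le\frac\beta2\|b\|^2$.

Under (G), $\bar U$ is optimal and $\lambda$ is a multiplier.

**Theorem 2.** *Under (G) and (R), every information structure satisfies*
$$\frac{\delta(\mathcal I)^2}{2\beta}\le v-v(\mathcal I)\le\frac{L^2\delta(\mathcal I)^2}{2\alpha}.$$
*If $U$ is admissible for the relaxation and $J(U)\le\frac12(v+v(\mathcal I))$, then*
$$\frac{\delta(\mathcal I)}{4\beta L}\le\|U-\bar U\|\le\frac{2L\,\delta(\mathcal I)}\alpha .$$

*Proof.* If $E_{\mathcal I}\Theta(U)=0$, then for every $\mu\in\mathcal V_{\mathcal I}$

$$v-J(U)=\langle\lambda-\mu,\Theta(U)\rangle-\mathcal E(U-\bar U). \tag{4}$$

Take $\mu=E_{\mathcal I}\lambda$. By (G),
$$v-J(U)\le L\,\delta(\mathcal I)\|U-\bar U\|-\tfrac\alpha2\|U-\bar U\|^2,$$
which gives the upper bound. For the lower bound, use in (4) the control that (R) provides for $b=(\lambda-\mu)/\beta$. Finally, if $v-J(U)\ge\delta(\mathcal I)^2/(4\beta)$, the last display gives both bounds on $\|U-\bar U\|$. ∎

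The next statement requires neither condition of the original problem.

**Corollary 3.** *Let $J$ be lower semicontinuous.*

*(a) Suppose $J$ is convex and $\Theta$ is affine. For every $r>0$ and every centre, Problem (1) has a multiplier $\lambda$, and for all $\mathcal I$*
$$\frac r2\|\lambda-E_{\mathcal I}\lambda\|^2\le e_r\tilde J(V,b)-e_r\tilde J_{\mathcal I}(V,b)\le\frac r2(1+L^2)\|\lambda-E_{\mathcal I}\lambda\|^2. \tag{5}$$

*(b) Suppose only that $J$ is bounded below, and fix any $\lambda\in\mathcal V$. For $\bar U$ in a dense subset of $\operatorname{dom}J$, there are $\xi\in\mathcal U$ and $\sigma>0$ with the following property. For all $r<1/\sigma$, (5) holds at the centre $(\bar U+r\xi,\ \Theta(\bar U)-r\lambda)$, with its right side divided by $1-r\sigma$.*

*Proof.* Consider the inequality

$$J(U)+\langle\lambda,\Theta(U)-\Theta(\bar U)\rangle\ge J(\bar U)+\langle\xi,U-\bar U\rangle-\tfrac\sigma2\|U-\bar U\|^2\qquad\forall U. \tag{6}$$

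In case (a), let $(\bar U,r\lambda)$ solve (1). Its optimality condition is (6) with $\sigma=0$ and $\xi=(V-\bar U)/r$.

In case (b), the function $J+\langle\lambda,\Theta\rangle$ is lower semicontinuous. It therefore has a proximal subgradient on a dense subset of its domain [6, Ch. 1, Thm 3.1]. This gives (6) near $\bar U$. The function is bounded below by $-C(1+\|U\|)$, so (6) holds everywhere after increasing $\sigma$.

In both cases, (6) shows that Problem (1) satisfies (G) at $(\bar U,r\lambda)$ with $\alpha=1/r-\sigma$. Moving $S$ alone gives (R) with $\beta=1/r$. The constraint of (1) is $\sqrt{1+L^2}$-Lipschitz, and Theorem 2 applies. ∎

### 3.3 Dynamic problem

Now let $\mathcal U=\prod_{t=1}^TL^2(\mathcal F_t;\mathbb R^d)$, so that controls are nonanticipative. Omitting $\omega$ from the notation, let

$$J(U)=\mathbb E\Big[\ell(U_1,\dots,U_T)+\sum_t\varphi_t(U_t)\Big],\qquad\Theta_t(U)=\theta_t(U_t).$$

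No convexity is assumed.

**(A1) Data.** The function $\ell$ is $\mathcal F_T$-measurable in $\omega$ and has a $\Lambda$-Lipschitz gradient, with $\ell(0)\in L^1$ and $\nabla\ell(0)\in L^2$. Each $\varphi_t$ is an $\mathcal F_t$-normal integrand with values in $[0,+\infty]$. Each $\theta_t$ is $\mathcal F_t$-measurable in $\omega$ and $L$-Lipschitz, with $\theta_t(0)\in L^2$.

**(A2) Growth.** Condition (G) holds for some $(\bar U,\lambda)$.

**(A3) Recourse.** There are bounded $\mathcal F_t$-measurable $d\times m$ matrices $R_t$ such that $\theta_t(u+R_tb)=\theta_t(u)+b$ and $\varphi_t(u+R_tb)=\varphi_t(u)$ for all $u$ and $b$.

Put $p_t=-\mathbb E_t\nabla_t\ell(\bar U)$ and
$$\psi_t(u)=(\varphi_t+\lambda_t\cdot\theta_t)(\bar U_t+u)-\varphi_t(\bar U_t)-p_t\cdot u+\tfrac\Lambda2|u|^2 .$$

**(A4) Second order.** Almost surely, $\nabla\ell$ is differentiable at $\bar U$, and $\theta_t$ is differentiable at $\bar U_t$ with Jacobian $A_t$. Moreover, as $h\downarrow0$, the function $\psi_t^h=h^{-2}\psi_t(h\,\cdot)$ epiconverges a.s. to a function $q_t$ that is a quadratic form on a subspace and $+\infty$ elsewhere.

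**(A5) Multiplier.** Each $\lambda_t$ has a moment of order larger than 2. Its conditional law given $\mathcal F_{t-1}$ is a.s. absolutely continuous outside a fixed Lebesgue-null set.

Assumption (A4) is Rockafellar's generalized second-order differentiability [16]. It allows hard constraints on the controls. The null set in (A5) allows, for instance, a deterministic first stage. We assume (A1)–(A4) for the rest of this section.

#### The quadratic model

Let $g(z)=\ell(\bar U+z)-\ell(\bar U)-\nabla\ell(\bar U)\cdot z-\frac\Lambda2|z|^2$ and $M=\nabla^2g(0)$. Then $g\le0$, $-2\Lambda I\le M\le0$, and
$$\mathcal E(z)=\mathbb E\Big[g(z)+\sum_t\psi_t(z_t)\Big].$$

Varying one stage at a time in (G) gives $\mathbb E\psi_t(z_t)\ge0$ for all $z_t\in L^2(\mathcal F_t)$. Interchanging infimum and expectation [17, Thm 14.60], we get $\psi_t\ge0=\psi_t(0)$ a.s. In particular $q_t\ge0$.

Applying this at $R_tb$ for small $b$ gives $\lambda_t=R_t^\top p_t$. Thus $\psi_t-\frac\Lambda2|\cdot|^2$ is invariant under translation by $R_tb$. Consequently, when $\mathcal E(z)<\infty$,

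$$|\mathcal E(z+Rb)-\mathcal E(z)|\le C(\|z\|+\|b\|)\|b\|. \tag{7}$$

It also follows that $q_t(R_tb)\le\frac\Lambda2|R_tb|^2$, and that (R) holds with $\beta=\Lambda\max_t\|R_t\|_\infty^2$. Note that $A_tR_t=I$.

The proximal map $P_t$ of $q_t$ is linear, nonexpansive and $\mathcal F_t$-measurable, with range $\operatorname{dom}q_t$. The operators $A$, $P$ and $R$ act stage by stage. Define

$$Q(z)=\mathbb E\Big[\tfrac12z^\top Mz+\sum_tq_t(z_t)\Big],\qquad \mathcal E_h(z)=\frac{\mathcal E(hz)}{h^2},\qquad\Theta_h(z)=\frac{\Theta(\bar U+hz)}h,$$

$$\Phi_h(e)=\sup_z\{-\langle e,\Theta_h(z)\rangle-\mathcal E_h(z)\}.$$

By (G), only the $z$ with $\|z\|\le2L\|e\|/\alpha$ matter in this supremum. So $\Phi_h$ is Lipschitz on bounded sets, uniformly in $h$. By (4),

$$v-v(\mathcal I)\le h^2\,\Phi_h\big((\mu-\lambda)/h\big)\qquad\text{for all }\mu\in\mathcal V_{\mathcal I}. \tag{8}$$

Call a sequence $(w_n)$ *tame* if $(|w_n|^2)$ is uniformly integrable. Tameness is preserved by sums, by bounded random matrices and by conditional expectations, even when these depend on $n$. It is also preserved by $L^2$ limits that are uniform in $n$.

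**Lemma 4.** *Let $h_n\to0$, with $h_n>0$.*

*(i) If $z_n=Pw_n$ with $(w_n)$ tame, there are $z_n'\in\mathcal U$ with $\Theta_{h_n}(z_n')=Az_n$, $\|z'_n-z_n\|\to0$ and $\mathcal E_{h_n}(z'_n)-Q(z_n)\to0$.*

*(ii) We have $Q\ge\frac\alpha2\|\cdot\|^2$. For $e\in\mathcal V$, the function $Q+\langle e,A\,\cdot\rangle$ has a unique minimizer $z(e)$. The operator $He=-Az(e)$ is linear and self-adjoint, with $\beta^{-1}\le H\le L^2/\alpha$, and the minimum equals $-\frac12\langle e,He\rangle$. If $(e_n)$ is tame, then $z(e_n)=Pw_n$ with $(w_n)$ tame.*

*(iii) If $(e_n)$ is tame, then $\Phi_{h_n}(e_n)\le\frac12\langle e_n,He_n\rangle+o(1)$.*

*Proof.* Write $h=h_n$. We use two facts.

First, suppose random functions $f_h$ satisfy $|f_h(w)|\le C|w|^2$ and tend to 0 a.s., uniformly on bounded sets. Then $\mathbb E|f_h(w_n)|\to0$ for tame $(w_n)$, by truncation. Hence, along tame sequences,

$$h^{-2}\,\mathbb E g(hz_n)-\tfrac12\mathbb E\,z_n^\top Mz_n\to0,\qquad\|\Theta_h(z_n)-Az_n\|\to0. \tag{9}$$

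Second, fix $\gamma>0$. The minimum and the minimizers of $\psi_t^h+|\cdot-w|^2/(2\gamma)$ converge a.s. to those of $q_t+|\cdot-w|^2/(2\gamma)$, uniformly for bounded $w$. This follows from epiconvergence and $\psi^h_t\ge0$ [17, Thm 7.33].

(i) Let $\hat z_{n,t}$ be an $\mathcal F_t$-measurable minimizer of $\psi_t^h+\frac12|\cdot-w_{n,t}|^2$. Comparison with 0 gives $|\hat z_{n,t}|\le2|w_{n,t}|$ and $\psi_t^h(\hat z_{n,t})\le\frac12|w_{n,t}|^2$. The two facts yield $\|\hat z_n-z_n\|\to0$ and $\mathcal E_h(\hat z_n)-Q(z_n)\to0$. Set $z_n'=\hat z_n+R(Az_n-\Theta_h(\hat z_n))$ and use (A3), (7) and (9).

(ii) By (i) and (G), $Q(Pw)\ge\frac\alpha2\|Pw\|^2$ for all $w\in\mathcal U$. For a general $z\in\operatorname{dom}Q$, apply this to the process $z_t1_{\{|P_t^+z_t|\le k\}}$, where $P_t^+$ is the pseudoinverse, and let $k\to\infty$.

Thus $Q$ is a coercive quadratic form on a subspace, and it is lower semicontinuous by Fatou's lemma. This gives $z(e)$, the linearity and symmetry of $H$, the value of the minimum and the upper bound on $H$. Testing with $z=-Re/\beta$ gives the lower bound.

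For tameness, let $\mathbf Mz=(\mathbb E_t(Mz)_t)_t$, and use the equivalent norm $\|z\|_*^2=\langle z,(I-\mathbf M)z\rangle$. If $y=P(I-\mathbf M)z$, then
$$\|z\|_*\|y\|_*\ge\langle(I-\mathbf M)z,y\rangle=\|y\|_*^2+2Q(y)\ge\Big(1+\frac\alpha{1+2\Lambda}\Big)\|y\|_*^2 .$$
So $z\mapsto P((I-\mathbf M)z-A^\top e)$ is a contraction. Its fixed point satisfies

$$-(\mathbf Mz)_t-A_t^\top e_t\in\partial q_t(z_t)\qquad\text{for all }t, \tag{10}$$

and is therefore $z(e)$. For tame $(e_n)$, each iterate from 0 is tame, and the iterates converge uniformly in $n$. Hence $z(e_n)$ is tame, and so is $w_n=(I-\mathbf M)z(e_n)-A^\top e_n$.

(iii) It suffices to prove the bound along a subsequence of any given subsequence. Take a bounded sequence $(z_n)$ attaining $\Phi_h(e_n)$ up to $o(1)$.

The subsequence splitting lemma [1, §5.2] says that a bounded sequence in $L^1$ has a subsequence that becomes uniformly integrable after removing events of vanishing probability. Apply it to $|z_{n,t}|^2$ in each $L^1(\mathcal F_t)$. We obtain $z_n=z_n^u+z_n^c$, where both terms are adapted and have disjoint supports at each stage, $(z_n^u)$ is tame, and $\mathbb P(z_n^c\ne0)\to0$.

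The terms $\psi_t^h$ split exactly, and $|g(a+b)-g(a)-g(b)|\le2\Lambda|a||b|$. Since $\mathcal E_h(z_n^c)\ge0$,
$$\mathcal E_h(z_n)+\langle e_n,\Theta_h(z_n)\rangle\ge\mathcal E_h(z_n^u)+\langle e_n,\Theta_h(z_n^u)\rangle-\mathbb E\big[(2\Lambda|z_n^u|+L|e_n|)\,|z_n^c|\big].$$
The last term tends to 0 by the Cauchy–Schwarz inequality. We may therefore assume that $(z_n)$ is tame.

Fix $\gamma>0$, and let $y_{n,t}$ minimize $q_t+|\cdot-z_{n,t}|^2/(2\gamma)$. Then $|y_n|\le|z_n|$. Bound $\psi_t^h$ from below by its Moreau envelope of parameter $\gamma$ and use the two facts. We get
$$\mathcal E_h(z_n)+\langle e_n,\Theta_h(z_n)\rangle\ge Q(y_n)+\langle e_n,Ay_n\rangle-C\|z_n-y_n\|+\frac{\|z_n-y_n\|^2}{2\gamma}-o(1),$$
with $C$ independent of $\gamma$. The right side is at least $-\frac12\langle e_n,He_n\rangle-C^2\gamma/2-o(1)$. Let $\gamma\to0$. ∎

#### The Riccati recursion

The operator $H$ couples the stages. To separate them, set $M_{T+1}=M$, and for $t=T,\dots,1$ write
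$$N_t=\mathbb E_tM_{t+1}=\begin{pmatrix}N_t^0&B_t^\top\\ B_t&D_t\end{pmatrix}$$
according to the splitting $(z_{<t},z_t)$. Let $-\Gamma_ty$ be the minimizer of $u\mapsto\frac12u^\top D_tu+q_t(u)+y\cdot u$. Put

$$G_t=A_t\Gamma_tA_t^\top,\qquad K_t=-G_t^{-1}A_t\Gamma_tB_t,\qquad M_t=N_t^0-B_t^\top\Gamma_tB_t+K_t^\top G_tK_t. \tag{11}$$

The matrix $G_t^{-1}$ is the curvature of the cost of shifting the constraint at stage $t$, when past controls are frozen and later constraints are enforced.

**Lemma 5.** *These matrices are well defined and bounded, and $G_t\ge c_0I$ for a constant $c_0>0$. Given $\varepsilon\in\mathcal V$, define successively*

$$e_t=K_tz_{<t}+\varepsilon_t,\qquad z_t=-\Gamma_t(B_tz_{<t}+A_t^\top e_t). \tag{12}$$

*Then $z=Pw$ for some $w\in\mathcal U$, and $|e|+|z|+|w|\le C|\varepsilon|$ pointwise. Moreover*

$$Az=-G\varepsilon,\qquad Q(z)+\langle e,Az\rangle=-\tfrac12\langle\varepsilon,G\varepsilon\rangle, \tag{13}$$

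$$\langle e,He\rangle\le\langle\varepsilon,G\varepsilon\rangle+\frac1\alpha\Big(\sum_t\big\|\mathbb E_{t-1}(K_t^\top G_t\varepsilon_t)\big\|\Big)^2. \tag{14}$$

*Proof.* Suppose that $N_t$ is bounded and that

$$\tfrac12u^\top D_tu+q_t(u)\ge\tfrac\alpha2|u|^2\qquad\text{a.s., for all }u. \tag{15}$$

Then $\Gamma_t$ is symmetric and $0\le\Gamma_t\le\alpha^{-1}I$. Also
$$\tfrac12a^\top G_ta=\max_u\{-a\cdot A_tu-\tfrac12u^\top D_tu-q_t(u)\}.$$
Testing with a small multiple of $-R_ta$ gives $G_t\ge c_0I$. So $K_t$ and $M_t$ are bounded. Completing the square,

$$\min_u\Big\{\tfrac12(x,u)^\top N_t(x,u)+q_t(u)+a\cdot A_tu\Big\}=\tfrac12x^\top M_tx-\tfrac12|a-K_tx|_{G_t}^2. \tag{16}$$

The minimizer is $u=-\Gamma_t(B_tx+A_t^\top a)$, and it satisfies $A_tu=-G_t(a-K_tx)$.

We prove (15) by backward induction. Take $z_{<t}=0$ and any $z_t\in L^2(\mathcal F_t)$. At each later stage $s$, use the minimizer in (16) with $x=z_{<s}$ and $a=K_sz_{<s}$. Telescoping gives $Q(z)=\mathbb E[\frac12z_t^\top D_tz_t+q_t(z_t)]$. This is at least $\frac\alpha2\|z_t\|^2$ by Lemma 4(ii). Interchanging infimum and expectation gives (15).

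For the process (12), telescoping (16) gives (13). The optimality condition in (16) gives $z_t=P_tw_t$, with $w_t=z_t-D_tz_t-B_tz_{<t}-A_t^\top e_t$. The pointwise bound follows because all coefficients are bounded.

To prove (14), put $y_t=N_tz_{\le t}$ and $\varrho_t=\mathbb E_{t-1}(K_t^\top G_t\varepsilon_t)$. By (11) and (12), the first $t-1$ blocks of $y_t$ equal $M_tz_{<t}+K_t^\top G_t\varepsilon_t$. Their conditional expectation given $\mathcal F_{t-1}$ is $y_{t-1}+\varrho_t$. Since $y_T=Mz$, iteration gives
$$(\mathbf Mz)_s=(y_s)_s+\sum_{t>s}\mathbb E_s(\varrho_t)_s .$$
We also have $-(y_s)_s-A_s^\top e_s\in\partial q_s(z_s)$. So the $\alpha$-strongly convex function $Q+\langle e,A\,\cdot\rangle$ has a subgradient at $z$ of norm at most $\sum_t\|\varrho_t\|$. Its minimum is therefore at least its value at $z$ minus $(\sum_t\|\varrho_t\|)^2/(2\alpha)$. With (13), this is (14). ∎

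We come to the main result.

**Theorem 6.** *Assume (A1)–(A4).*

*(a) Let $(\mathcal I^n)$ be information structures with $0<\delta_n=\delta(\mathcal I^n)\to0$, such that $|\lambda-E_{\mathcal I^n}\lambda|^2/\delta_n^2$ is uniformly integrable. Then*
$$v-v(\mathcal I^n)\sim\frac12\min_{\mu\in\mathcal V_{\mathcal I^n}}\langle\lambda-\mu,H(\lambda-\mu)\rangle .$$

*(b) If (A5) also holds, then, with $\kappa$ given by (2) and $G_t$ by (11),*
$$\lim_{n\to\infty}n^{2/m}(v-v_n)=\frac12\sum_{t=1}^T\kappa(\lambda_t,G_t).$$

*Proof.* (a) Write $E_n=E_{\mathcal I^n}$ and $h=\delta_n$. Let $\mu_n$ attain the minimum and put $e_n=(\mu_n-\lambda)/h$. Then $E_nHe_n=0$ and $\beta^{-1}\le\langle e_n,He_n\rangle\le L^2/\alpha$.

Start the iteration $e\mapsto e-(\alpha/L^2)E_nHe$ at $(E_n\lambda-\lambda)/h$. By the bounds on $H$, it converges to $e_n$ geometrically, uniformly in $n$. Each iterate is tame by Lemma 4(ii), so $(e_n)$ is tame. The upper bound now follows from (8) and Lemma 4(iii).

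For the lower bound, apply Lemma 4(i) to $z_n=z(e_n)$. The control $U_n=\bar U+hz_n'$ satisfies $\Theta(U_n)=-hHe_n$, so it is admissible for the relaxation. By (4),
$$h^{-2}(v-J(U_n))=-\langle e_n,Az_n\rangle-Q(z_n)+o(1)=\tfrac12\langle e_n,He_n\rangle+o(1).$$

(b) Let $h=n^{-1/m}$. We omit the index $n$ from the processes below.

*Upper bound.* Fix $\eta\in(0,1)$. We build $\mu$ and $\varepsilon$ stage by stage, with $e$ and $z$ given by (12). At stage $t$, the vector $z_{<t}$ is $\mathcal F_{t-1}$-measurable and bounded uniformly in $n$. Apply Lemma 1(b) with $\mathcal G=\mathcal F_{t-1}$, $G=G_t$ and

$$Y_t=\lambda_t+hK_tz_{<t}. \tag{17}$$

This gives $\mathcal F_t$-measurable variables $\mu_t$ and $\varepsilon_t$. Let $\mathcal I_t=\sigma(\mu_t)$, which has at most $n$ atoms for large $n$.

The processes $e$ are uniformly bounded, hence tame. For large $n$, we have $\|(\mu-\lambda)/h-e\|\le T\eta$, and $\|e\|\le C$ with $C$ independent of $\eta$. The last term of (14) tends to 0 by Lemma 1(b). So (8), Lemma 4(iii) and (14) give
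$$\limsup_n\frac{v-v_n}{h^2}\le\limsup_n\frac12\langle\varepsilon,G\varepsilon\rangle+C\eta\le\frac12\sum_t\kappa(\lambda_t,G_t)+C\eta .$$
Let $\eta\to0$.

*Lower bound.* Let $(\mathcal I^n)$ be any structures with at most $n$ atoms per stage. Fix $\rho>0$. Let $\chi(s)=s^2/2$ for $s\le\rho$, and $\chi(s)=\rho s-\rho^2/2$ for $s>\rho$.

Again we proceed stage by stage, using (12) and (17). Choose an $\mathcal I^n_t$-measurable $\mu_t$ that minimizes $\mathbb E\chi(|\mu_t-Y_t|_{G_t}/h)$. On each atom this is a coercive differentiable problem in $\mathbb R^m$. Put
$$a_t=(\mu_t-Y_t)/h,\qquad\varepsilon_t=a_t\min\big(1,\ \rho/|a_t|_{G_t}\big).$$
The first-order condition is $\mathbb E(G_t\varepsilon_t\mid\mathcal I_t^n)=0$.

The processes $\varepsilon$ are bounded uniformly in $n$. By Lemma 5 and Lemma 4(i), there are controls $U=\bar U+hz'$ with $\Theta(U)=-hG\varepsilon$ and $\mathcal E_h(z')=Q(z)+o(1)$. They are admissible for the relaxation. Since $(\mu-\lambda)/h=e+a-\varepsilon$, equations (4) and (13) give
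$$\frac{v-v(\mathcal I^n)}{h^2}\ge\langle e+a-\varepsilon,G\varepsilon\rangle-Q(z)-o(1)=\langle a,G\varepsilon\rangle-\tfrac12\langle\varepsilon,G\varepsilon\rangle-o(1).$$
The last expression equals $\sum_t\mathbb E\chi(|a_t|_{G_t})-o(1)$.

Now $\chi(s)\ge\frac12\min(s,\rho)^2$, and $\mu_t$ takes at most $n$ values. Lemma 1(a), applied at each stage, bounds the lower limit from below by $\frac12\sum_t\kappa_{t,\rho}$. The numbers $\kappa_{t,\rho}$ do not depend on $z$, so we may let $\rho\to\infty$. ∎

## 4 Examples

### 4.1 Convex control sets

In this subsection we assume (A1), with $\ell$ of class $C^2$, $\varphi_t$ convex and $\theta_t$ affine. For instance, $\varphi_t$ may be the indicator function of any nonempty closed convex set.

Suppose first that $J$ is strongly convex and that (A3) holds. The solution $\bar U$ minimizes $U\mapsto J(U-R\Theta(U))$ without constraint. The optimality condition says that $\lambda_t=R_t^\top p_t$ is a multiplier, so (A2) holds.

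Put $\pi_t=p_t-A_t^\top\lambda_t\in\partial\varphi_t(\bar U_t)$. Then (A4) holds whenever

$$\operatorname{prox}_{\varphi_t}\ \text{is a.s. differentiable at}\ w_t=\bar U_t+\pi_t. \tag{18}$$

This observation goes back to [16]. Indeed, the proximal map of $h^{-2}[\varphi_t(\bar U_t+hu)-\varphi_t(\bar U_t)-h\pi_t\cdot u]$ is the difference quotient of $\operatorname{prox}_{\varphi_t}$ at $w_t$. Under (18) it converges to a linear map, and Attouch's theorem [17, Thm 12.35] gives (A4). For polyhedral control sets, (18) holds under strict complementarity.

For the Moreau envelopes, none of these additional conditions is needed on a dense set of centres. The cost $\ell$ may be nonconvex, and the original problem may have no multiplier.

**Proposition 7.** *Let $r<1/\Lambda$. Assume that each $\mathcal F_t$, $t\ge1$, carries a uniform variable on $[0,1]^m$ independent of $\mathcal F_{t-1}$. Then Problem (1) satisfies (A1)–(A3) at every centre. On a dense set of centres it also satisfies (A4) and (A5), and the limit in Theorem 6(b) is positive.*

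*Proof.* Assumption (A1) is clear, and the variable $S$ provides (A3). Problem (1) is strongly convex. Its solution $(\bar U,r\lambda)$ is characterized by the existence of $w\in\mathcal U$ such that
$$\bar U_t=\operatorname{prox}_{\varphi_t}(w_t),\qquad b=\Theta(\bar U)-r\lambda,$$
$$V_t=\bar U_t+r\big(w_t-\bar U_t+\mathbb E_t\nabla_t\ell(\bar U)+A_t^\top\lambda_t\big).$$
Inequality (6) holds with $\sigma=\Lambda$, which gives (A2).

These formulas define a continuous surjection $(w,\lambda)\mapsto(V,b)$ of $\mathcal U\times\mathcal V$ onto itself. It therefore suffices to find a dense set of suitable pairs $(w,\lambda)$.

For any $w$, the theorems of Rademacher and Fubini show that $w+c$ satisfies the differentiability condition in (18) for almost every constant $c\in\mathbb R^{dT}$. This gives (A4). For any $\lambda$, truncate $\lambda_t$, approximate it by a simple $\mathcal F_t$-measurable variable, and add a small multiple of the uniform variable. The result is bounded. Its conditional law given $\mathcal F_{t-1}$ is dominated by a finite sum of uniform laws, so it has a density. This gives (A5) and $\kappa(\lambda_t,G_t)>0$. ∎

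### 4.2 A two-stage problem

Let $T=2$ and $m=d=1$. Let $\lambda_1,\lambda_2$ be independent and uniform on $[0,1]$, and let $\mathcal F_t=\sigma(\lambda_s:s\le t)$. For $\eta>0$, take
$$J(U)=\mathbb E\Big[\tfrac\eta2U_1^2+\tfrac12(U_2-U_1)^2-\lambda\cdot U\Big],\qquad\Theta(U)=U .$$
The multiplier is $\lambda$. The problem is quadratic, so the formula of Theorem 6(a) is an equality for every $\mathcal I$. One computes
$$\langle e,He\rangle=\eta^{-1}\|e_1+\mathbb E_1e_2\|^2+\|e_2\|^2,\qquad G_1=\frac1{1+\eta},\qquad G_2=1 .$$
Theorem 6(b) gives
$$\lim_n n^2(v-v_n)=\frac1{24}\Big(1+\frac1{1+\eta}\Big)<\frac1{12}.$$

*The correction (17) is needed.* Suppose $\mathcal I_t\subset\sigma(\lambda_t)$ has at most $n$ atoms. Then $\mathbb E_1e_2$ is constant for $e\in\mathcal V_{\mathcal I}-\lambda$, so
$$n^2(v-v(\mathcal I))\ge\frac1{24}\Big(1+\frac1\eta\Big).$$
The ratio to the optimum is unbounded as $\eta\to0$.

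*The conditioning in (A5) is needed.* Take instead $\mathcal F_1=\mathcal F_2=\sigma(\lambda_1,\lambda_2)$. The law of $\lambda$ and the matrices $G_t$ are unchanged. Now $H$ is multiplication by a $2\times2$ matrix of determinant $1/\eta$, and each $\mu\in\mathcal V_{\mathcal I}$ takes at most $n^2$ values in $\mathbb R^2$. Hence $n^2(v-v_n)\ge\frac12\mathcal Z_2\,\eta^{-1/2}$, which exceeds $1/12$ for small $\eta$.

## 5 Dual Approximate Dynamic Programming

In DADP, several units are linked by $m$ constraints at each stage, and $\mathcal I_t$ is generated by an information variable chosen by the user. Substituting the dynamics into the costs gives the function $\ell$. The control sets give the $\varphi_t$. An unconstrained spot market with a smooth cost provides (A3).

The simplest Kudo-convergent choice is a grid on the noise. Let $H_s$ be defined like $H$, with the additional restriction $z_{<s}=0$.

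**Proposition 8.** *Assume (A1)–(A4). Let $\mathcal F_t=\sigma(W_1,\dots,W_t)$, where the $W_s$ are independent and uniform on $[0,1]^k$. Let $\mathcal I_t^n$ be generated by the grid cells of side $1/n$ containing $W_1,\dots,W_t$. If $\lambda$ is a nonconstant $C^1$ function of $W\in[0,1]^{kT}$, then*
$$\lim_n n^2\big(v-v(\mathcal I^n)\big)=\frac1{24}\sum_{s=1}^T\sum_{i=1}^k\langle\partial_{si}\lambda,H_s\partial_{si}\lambda\rangle ,$$
*where $\partial_{si}$ is the derivative with respect to the $i$-th coordinate of $W_s$.*

*Proof.* Write $E_n=E_{\mathcal I^n}$. Let $y_{si}$ be the fractional part of $nW_{s,i}$, minus $\frac12$. Taylor's formula gives, uniformly,
$$e_n:=n(\lambda-E_n\lambda)=\sum_{s,i}y_{si}\,\partial_{si}\lambda+o(1).$$

Approximation by continuous functions of $W$ gives two facts.

- For $X\in L^2(\mathcal F_T)$, both $\mathbb E(y_{si}X\mid\mathcal I_t^n)$ and, when $t<s$, $\mathbb E_t(y_{si}X)$ tend to 0 in $L^2$.
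- For $X\in L^1(\mathcal F_T)$, $\mathbb E(y_{si}y_{s'i'}X)$ tends to $\mathbb EX/12$ if $(s,i)=(s',i')$, and to 0 otherwise.

In particular $\|e_n\|$ has a positive limit. Since $(e_n)$ is uniformly bounded, Theorem 6(a) applies.

Let $z$ be the minimizer that defines $H_s\partial_{si}\lambda$. The process $y_{si}z$ satisfies (10) for $e=y_{si}\partial_{si}\lambda$ at the stages $t\ge s$. At the earlier stages it satisfies (10) up to a term that tends to 0 in $L^2$, by the first fact. Strong convexity gives
$$He_n=\sum_{s,i}y_{si}H_s\partial_{si}\lambda+o(1),$$
and so $E_nHe_n\to0$. Thus $n^2$ times the minimum in Theorem 6(a) equals $\langle e_n,He_n\rangle+o(1)$. The second fact gives its limit. ∎

With $N$ atoms at the last stage, the grid has a gap of order $N^{-2/(kT)}$, against $O(N^{-2/m})$ in Theorem 6(b). Some loss is unavoidable for every Kudo-convergent sequence, as soon as there is continuous noise independent of a multiplier with a density part.

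**Proposition 9.** *Assume (G) and (R). Suppose that, for some $t$, the law of $\lambda_t$ has a nonzero absolutely continuous part, and $\mathcal F_t$ carries an atomless variable independent of $\lambda_t$. If $\mathcal I_t^n$ has at most $n$ atoms and Kudo-converges to $\mathcal F_t$, then $n^{2/m}(v-v(\mathcal I^n))\to\infty$.*

*Proof.* There is a Borel set of mass $p>0$ on which the law of $\lambda_t$ has a density bounded by some $c$. Fix $k$, and partition $\Omega$ into events $\Omega_1,\dots,\Omega_k\in\mathcal F_t$ of probability $1/k$, independent of $\lambda_t$.

The events $\Omega_i^n=\{\mathbb P(\Omega_i\mid\mathcal I_t^n)>1/2\}$ are disjoint, and $\mathbb P(\Omega_i\triangle\Omega_i^n)\to0$. At least $k/2$ of them contain at most $2n/k$ atoms. For such an $i$, let $S_i$ be the set of values of $\mathbb E(\lambda_t\mid\mathcal I^n_t)$ on $\Omega_i^n$.

Let $s$ be the radius of a ball of volume $pk/(4cn)$. By independence,
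$$\mathbb P\big(\Omega_i\cap\{d_I(\lambda_t,S_i)>s\}\big)\ge\frac p{2k}.$$
Summing over these $i$ gives $\delta(\mathcal I^n)^2\ge(p/4-o(1))\,s^2$. Here $s^2$ is a constant multiple of $(k/n)^{2/m}$ and $k$ is arbitrary. Theorem 2 concludes. ∎

Under (A1)–(A5), Theorem 6(b) gives an asymptotic lower bound on the gap of every DADP scheme whose information variables take $n$ values. The structures that attain this bound depend on the problem. They need not be nested in $t$, nor generated by a process that can be updated from its previous value and the current noise. We have not determined the optimal speed under those additional requirements.

## References

[1] F. Albiac and N. J. Kalton. *Topics in Banach Space Theory*. Springer, 2006.

[2] H. Attouch. *Variational Convergence for Functions and Operators*. Pitman, 1984.

[3] K. Barty, P. Carpentier and P. Girardeau. Decomposition of large-scale stochastic optimal control problems. *RAIRO Oper. Res.* 44, 2010.

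[4] J. R. Birge. Aggregation bounds in stochastic linear programming. *Math. Program.* 31, 1985.

[5] G. Boutoille and G. Pagès. Zador theorem for optimal quantization with respect to Bregman divergences. arXiv:2604.02354.

[6] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern and P. R. Wolenski. *Nonsmooth Analysis and Control Theory*. Springer, 1998.

[7] M. Daryalal, M. Bodur and J. R. Luedtke. Lagrangian dual decision rules for multistage stochastic mixed integer programming. arXiv:2001.00761.

[8] S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Lecture Notes in Math. 1730, Springer, 2000.

[9] R. M. Gray and D. L. Neuhoff. Quantization. *IEEE Trans. Inform. Theory* 44, 1998.

[10] D. Kuhn. Aggregation and discretization in multistage stochastic programming. *Math. Program.* 113, 2008.

[11] V. Leclère. Epiconvergence of relaxed stochastic optimization problems. *Oper. Res. Lett.* 47(6):553–559, 2019.

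[12] E. Martinian, G. W. Wornell and R. Zamir. Source coding with distortion side information at the encoder. arXiv:cs/0408062.

[13] G. Ch. Pflug and A. Pichler. Approximation of multistage stochastic processes. arXiv:2611.35763.

[14] L. Piccinini. Convergence of nonmonotone sequences of sub-σ-fields and convergence of associated subspaces $L^p(\mathcal B_n)$. *J. Math. Anal. Appl.* 225, 1998.

[15] C. Ramirez-Pico and E. Moreno. Generalized adaptive partition-based method for two-stage stochastic programs with fixed recourse. arXiv:2002.09743.

[16] R. T. Rockafellar. Maximal monotone relations and the second derivatives of nonsmooth functions. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 2, 1985.

[17] R. T. Rockafellar and R. J-B Wets. *Variational Analysis*. Springer, 1998.

[18] Y. Song and J. Luedtke. An adaptive partition-based approach for solving two-stage stochastic programs with fixed recourse. *SIAM J. Optim.* 25, 2015.

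[19] H. Zou, C. Zhang, S. Lasaulce, L. Saludjian and H. V. Poor. Goal-oriented quantization: analysis, design, and application to resource allocation. *IEEE J. Sel. Areas Commun.* 41, 2023.
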